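\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}
\newtheorem{remark}{Remark}

\def\R{\mathbb{R}}
\def\N{\mathbb{N}}
\def\cS{\mathcal{S}}
\def\cJ{\mathcal{J}}
\def\cL{\mathcal{L}^M}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\rank}{rank}

\begin{document}

\title{Exact thresholds for second-order optimality conditions in sparse multiobjective optimization under the Abadie constraint qualification}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In this paper, we determine when the Abadie constraint qualification (ACQ) yields second-order necessary conditions for multiobjective problems with $C^{1,1}$ data and the constraint $\|g(x)\|_0\le s$. A recent theorem of Huyen, Jiao and Tuyen asserts that it always does. We disprove this with two quadratic objectives, and we characterize the constraint Jacobians for which the ACQ suffices by itself. For every other Jacobian, we find exact thresholds in terms of the smoothness of $g$ and the gauge $\phi$ of a local error bound. In the class $C^{k,\omega}$, the ACQ and the error bound suffice if and only if $\limsup_{t\downarrow0}\phi(t)/(t^k\omega(t))=\infty$. Thus a square-root error bound is enough for $C^2$ constraints but not for $C^{1,1}$ constraints. In the Gevrey class of order $\mu>1$, with $\phi(t)=\exp(-t^{-b})$, they suffice if and only if $b<\max\{1/\mu,1/(2\mu-2)\}$. With no error bound, the ACQ suffices in a Denjoy--Carleman class if and only if the class is quasianalytic.
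\end{abstract}

\noindent\textbf{Keywords:} Sparse multiobjective optimization, second-order optimality conditions, Abadie constraint qualification, error bound, quasianalytic class

\section{Introduction}

Second-order necessary conditions describe the curvature of a Lagrangian along critical directions. Since the curvature of the feasible set is involved, one expects them to need more than a first-order constraint qualification. We examine this issue for the sparse multiobjective problem
\begin{equation}\label{SMP}
\mathrm{Min}_{\R^q_+}\,(f_1(x),\ldots,f_q(x))\ \ \text{s.t.}\ \ x\in\Omega:=\{x\in\R^n: g(x)\in\cS\},\tag{SMP}
\end{equation}
where $f_l\colon\R^n\to\R$ and $g\colon\R^n\to\R^m$ are of class $C^{1,1}$, and $\cS:=\{z\in\R^m:\|z\|_0\le s\}$ consists of the vectors with at most $s<m$ nonzero components.

The set $\Omega$ is a finite union of branches, each defined by equations \cite{MNS}. For one objective and smooth equations, the first-order Abadie constraint qualification (ACQ) does yield second-order conditions; see Andreani et al.\ \cite{ABHS}. Huyen, Jiao and Tuyen \cite[Theorem 6]{HJT} proved the corresponding result for \eqref{SMP} with $q=1$, using the limiting second-order subdifferential. In \cite[Theorem 10(i), (ii)]{HJT} they stated an extension to weakly efficient solutions, again under the ACQ alone.

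The other multiobjective results known to us that produce a nonzero objective multiplier assume more. They use second-order conditions of Abadie type \cite{AH99,HKT}, or regularity conditions that provide a Lipschitzian error bound, possibly a directional one \cite{Gfrerer13}. A gap between one objective and several is also known at first order, for the Guignard condition \cite{AH01}.

\medskip
Our aim is to find out what has to be added to the ACQ. We consider the \emph{basic second-order condition} (BSOC), which asks for a Lagrange multiplier with nonnegative curvature in each critical direction. The additional assumptions concern the smoothness of $g$ and a local error bound
\begin{equation}\label{EB}
\phi\big(\kappa^{-1}\dist(x,\Omega)\big)\le\kappa\dist(g(x),\cS)
\end{equation}
with a nondecreasing gauge $\phi$. The linearized cone of $\Omega$ is a finite union of subspaces. We call the Jacobian of $g$ \emph{degenerate} if a maximal one among them has dimension at least two and codimension less than $m-s$. We obtain the following results.

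\begin{itemize}
\item First, parts (i) and (ii) of \cite[Theorem 10]{HJT} are false, already for two quadratic objectives in the plane (Example \ref{Ex1}). When the gradients of the vanishing components of $g$ have rank at least $m-s$, these assertions hold for nonzero directions with no constraint qualification. When the rank is smaller and the common kernel of these gradients has dimension at least two, they can fail under the ACQ (Corollary \ref{Cor}).

\item Second, the ACQ implies the BSOC at weakly efficient solutions whenever the Jacobian is nondegenerate. For each degenerate Jacobian, the implication holds throughout a class of constraints exactly in the following cases (Theorems \ref{Positive} and \ref{Main}).
\begin{center}
\begin{tabular}{lll}
\toprule
class of $g$ & error bound & the ACQ suffices if and only if\\
\midrule
$C^{k,\omega}\subset C^{1,1}$ & gauge $\phi$ & $\limsup_{t\downarrow0}\phi(t)/(t^k\omega(t))=\infty$\\
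$C^\infty$ & gauge $\phi$ & $\limsup_{t\downarrow0}\phi(t)/t^N=\infty$ for some $N$\\
Gevrey of order $\mu>1$ & $\phi(t)=\exp(-t^{-b})$ & $b<\max\{1/\mu,\,1/(2\mu-2)\}$\\
Denjoy--Carleman & none & the class is quasianalytic\\
\bottomrule
\end{tabular}
\end{center}

\item Third, the positive results give more than was claimed in \cite[Theorem 10(i), (ii)]{HJT}. They cover the critical directions of the whole linearized cone, and their multipliers make the Lagrangian stationary. They also apply to problems at which directional metric subregularity and the second-order Abadie inclusion both fail (Example \ref{Ex2}).
\end{itemize}

Some of our tools are classical. An analytic function whose zero set has a full tangent cone vanishes identically, because its initial form does; see \cite{Trinh} for recent work on initial forms and second-order tangent sets of analytic sets. The conflict between flatness and a \L ojasiewicz inequality goes back to the study of ideals of smooth functions \cite{Thom}. These ideas concern a single system of equations, whereas neither the ACQ nor \eqref{EB} passes from $\Omega$ to its branches. We therefore propagate approximate feasibility along a chain of small balls and let the branch change at each step. The step itself uses a discrete Remez inequality of the kind introduced by Yomdin \cite{Yomdin}.

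\medskip
Section \ref{Sec2} collects the required facts on function classes and polynomials. Section \ref{Sec3} contains the basic counterexample and the positive results. Section \ref{Sec4} proves that the thresholds are exact, and Section \ref{Sec5} concludes.

\section{Preliminaries}\label{Sec2}

All norms are Euclidean, $B(x,r)$ is a closed ball, and $t_+:=\max\{t,0\}$. Our statements are local, so functions need only be defined near the reference point. The letters $c$ and $C$ denote positive constants that may change from line to line.

For $\varphi\in C^{1,1}$, the \emph{limiting second-order subdifferential} is $\partial^2\varphi(\bar x)(d)=\partial\langle d,\nabla\varphi\rangle(\bar x)$, where $\partial$ is the limiting subdifferential. If $\langle d,\nabla\varphi\rangle$ is strictly differentiable at $\bar x$, this set consists of its gradient. The Taylor formula for $C^{1,1}$ functions, together with the local boundedness and closedness of $\partial^2\varphi(\cdot)(d)$, gives the following fact.

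\begin{lemma}[{see \cite[Proposition 1 and Theorem 2]{HJT}}]\label{Taylor}
Let $\varphi\in C^{1,1}$, $\nabla\varphi(\bar x)=0$ and $d\in\R^n$. Then some $z\in\partial^2\varphi(\bar x)(d)$ satisfies
$$\frac12\langle z,d\rangle\ge\limsup_{t\downarrow0}\frac{\varphi(\bar x+td)-\varphi(\bar x)}{t^2}.$$
\end{lemma}

\begin{definition}
(i) Let $\omega\colon[0,\infty)\to[0,\infty)$ be continuous, concave and nondecreasing, and zero only at $0$. A $C^k$ mapping belongs to $C^{k,\omega}$ if its derivatives of order $k$ locally have modulus of continuity $O(\omega)$. We always assume that either $k\ge2$, or $k=1$ and $\omega(t)=t$. Hence $C^{k,\omega}\subset C^{1,1}$.

(ii) Let $M=(M_j)_{j\ge0}$ be nondecreasing and logarithmically convex, with $M_0=1$. The \emph{Denjoy--Carleman class} $\mathcal C_M$ consists of the $C^\infty$ mappings $h$ for which, locally and for some $C,K>0$,
$$\|\partial^\gamma h\|\le CK^jj!\,M_j\quad\text{for all multi-indices }\gamma,\text{ where }j=|\gamma|.$$
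The choice $M_j=1$ gives the analytic mappings. The choice $M_j=j!^{\mu-1}$ with $\mu>1$ gives the \emph{Gevrey class} $G^\mu$.

(iii) A mapping is \emph{flat} at a point if its Taylor series there is zero. The class $\mathcal C_M$ is \emph{quasianalytic} if each member that is flat at a point vanishes near that point.
\end{definition}

All these classes are closed under composition, and the implicit function theorem holds within each of them. For $\mathcal C_M$, see \cite{Komatsu} and \cite[Section 1]{Thilliez}. For $C^{k,\omega}$, this follows from the $C^k$ theorem and the chain rule, since $t=O(\omega(t))$ as $t\downarrow0$. By the Denjoy--Carleman theorem \cite{Thilliez}, $\mathcal C_M$ is quasianalytic if and only if $\sum_jM_j/((j+1)M_{j+1})=\infty$. The next lemma is standard.

\begin{lemma}\label{Bump}
If $\mathcal C_M$ is not quasianalytic, then every closed set $Z\subset\R^n$ is the zero set of a function in $\mathcal C_M$ that is flat at all points of $Z$.
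\end{lemma}

\begin{proof}
Put $N_j:=j!M_j$, so that $\sum_jN_{j-1}/N_j<\infty$ and $N_iN_j\le N_{i+j}$. For $\varepsilon>0$, let $a_0:=\varepsilon$ and $a_j:=\min\{\varepsilon,N_{j-1}/N_j\}$. By \cite[Theorem 1.3.5]{Hormander}, there is a nonzero smooth $u\ge0$ supported in $[0,\sum_ja_j]$ with $|u^{(j)}|\le2^j/(a_0\cdots a_j)\le C_\varepsilon2^jN_j$. The support shrinks to a point as $\varepsilon\downarrow0$.

Taking tensor products and translates, we get countably many nonnegative functions supported in $\R^n\setminus Z$ whose positivity sets cover $\R^n\setminus Z$. Each has finite norm $\sup_{x,\gamma}|\partial^\gamma h(x)|/(2^{|\gamma|}N_{|\gamma|})$. Their sum with sufficiently small positive coefficients has the required properties.
\end{proof}

We use two results on polynomials in $\R^D$, where $|\cdot|$ denotes volume.
\begin{itemize}
\item (Wongkew \cite{Wongkew}.) If $Q\ne0$ has degree at most $i$ and $1\le i\le\varrho$, then the $1$-neighborhood of $\{Q=0\}\cap B(0,\varrho)$ has volume at most $C_D\,i\varrho^{D-1}$.
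\item (Brudnyi and Ganzburg \cite{BG}.) If $P$ has degree at most $j$ and $E$ is a subset of positive measure of a convex body $K$, then $\max_K|P|\le(4D|K|/|E|)^j\sup_E|P|$.
\end{itemize}
They imply the following version of the discrete Remez inequality of \cite{Yomdin}. For the Gevrey classes, it matters that $R$ need only be linear in $j$.

\begin{lemma}\label{Remez}
For $D\in\N$ and $\tau>0$, there are $R_0,C_0\ge2$ with the following property. Let $j\in\N$ and $R\ge R_0j$. Let $Y\subset B(0,R+1)\subset\R^D$ consist of at least $\tau R^D$ points with mutual distances at least $1$. Then every polynomial mapping $P$ of degree at most $j$ satisfies
$$\max_{B(0,2R)}\|P\|\le C_0^j\max_Y\|P\|.$$
\end{lemma}

\begin{proof}
Taking scalar products with unit vectors, we may assume that $P$ is real-valued and nonconstant. Put $a:=\max_Y|P|$ and $E:=\{|P|\le a\}\cap B(0,2R)$. The open balls of radius $1/2$ centered at the points of $Y$ are disjoint, lie in $B(0,2R)$, and have total volume at least $c\tau R^D$.

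Any of these balls that is not contained in $E$ meets $\{P^2-a^2=0\}$. By Wongkew's bound, such balls have total volume at most $CjR^{D-1}$. For large $R_0$, it follows that $|E|\ge c\tau R^D/2$. The Brudnyi--Ganzburg inequality completes the proof.
\end{proof}

\section{Second-order optimality conditions}\label{Sec3}

We follow the notation of \cite{HJT} and translate the reference point to $\bar x=0\in\Omega$. For $J\subset\{1,\ldots,m\}$, write $g_{J^c}:=(g_i)_{i\notin J}$. Put
$$\cJ(\bar x):=\{J:|J|=s,\ g_{J^c}(\bar x)=0\},\qquad\Omega_J:=\{x:g_{J^c}(x)=0\},\qquad V_J:=\ker\nabla g_{J^c}(\bar x).$$
Below, $J$ and $I$ range over $\cJ(\bar x)$. Near $\bar x$, the set $\Omega$ is the union of the \emph{branches} $\Omega_J$. The \emph{linearized cone} is $L(\bar x):=\bigcup_JV_J$, and the \emph{strict linearized cone} is $L^s(\bar x):=\bigcap_JV_J$. A subspace $V_J$ is \emph{maximal} if it is not properly contained in any $V_I$.

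\begin{definition}
(i) The \emph{ACQ} holds at $\bar x$ if the contingent cone $T_\Omega(\bar x)$ equals $L(\bar x)$.

(ii) An index set $J$ is \emph{regular} if $\nabla g_{J^c}(\bar x)$ has rank $m-s$, and \emph{singular} otherwise. The Jacobian $\nabla g(\bar x)$ is \emph{degenerate} if $V_J$ is maximal and $\dim V_J\ge2$ for some singular $J$.

(iii) A \emph{gauge} is a nondecreasing function $\phi\colon[0,\infty)\to[0,\infty)$ that vanishes exactly at $0$. The \emph{$\phi$-error bound} holds at $\bar x$ if \eqref{EB} is true near $\bar x$ for some $\kappa\ge1$.
\end{definition}

The gauge $\phi(t)=t$ gives metric subregularity, and $\phi(t)=t^a$ gives the H\"older error bound with exponent $1/a$.

We consider points $\bar x$ such that, for some $\beta\ge0$,
\begin{equation}\label{Eff}
\max_l\,[f_l(x)-f_l(\bar x)]\ge\beta\|x-\bar x\|^2\quad\text{for all $x\in\Omega$ near $\bar x$}.
\end{equation}
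For $\beta=0$ these are the \emph{local weakly efficient solutions}. For $\beta>0$ they are the \emph{isolated local solutions of order $2$}. The Lagrangian is $\cL(x,\alpha,\lambda):=\sum_l\alpha_lf_l(x)+\langle\lambda,g(x)\rangle$, and the multiplier set is
$$\Lambda^M(\bar x):=\{(\alpha,\lambda)\in(\R^q_+\setminus\{0\})\times\R^m:\ \nabla_x\cL(\bar x,\alpha,\lambda)=0,\ \lambda_J=0\text{ for some }J\}.$$

\begin{definition}
A vector $d\in L(\bar x)\setminus\{0\}$ is \emph{critical} if $\langle\nabla f_l(\bar x),d\rangle\le0$ for all $l$. The \emph{BSOC} holds at $\bar x$ if, for each critical $d$, there are $(\alpha,\lambda)\in\Lambda^M(\bar x)$ and $z\in\partial^2\cL(\bar x,\alpha,\lambda)(d)$ with $\langle z,d\rangle\ge0$.
\end{definition}

According to \cite[Theorem 10(i)]{HJT}, the ACQ at a local weakly efficient solution implies the following weaker property.
\begin{itemize}
\item[(W)] For each $d\in L^s(\bar x)$, there are $J$, $\alpha\in\R^q_+\setminus\{0\}$ and $\lambda$ with $\lambda_J=0$ such that either $\langle\nabla_x\cL(\bar x,\alpha,\lambda),d\rangle>0$, or this number is zero and $\langle z,d\rangle\ge0$ for some $z\in\partial^2\cL(\bar x,\alpha,\lambda)(d)$.
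\end{itemize}
Part (ii) of that theorem is the version with $\langle z,d\rangle>0$ for isolated local solutions of order $2$. Both assertions fail in the next example.

\begin{example}\label{Ex1}
Let $n=m=q=2$, $s=1$, and
$$g_1(x)=g_2(x)=\big((x_1^4-x_2^2)_+\big)^2,\qquad f_{1,2}(x)=\pm2x_2-x_1^2+x_2^2.$$
Then $\Omega=\{|x_2|\ge x_1^2\}$ and $T_\Omega(0)=L(0)=L^s(0)=\R^2$, so the ACQ holds. On $\Omega$ we have $\max\{f_1,f_2\}=2|x_2|-x_1^2+x_2^2\ge\|x\|^2$.

The Lipschitz constant of $\nabla g$ on $B(0,r)$ tends to zero with $r$. Hence, for $d=(1,0)$ and all $(\alpha,\lambda)$,
$$\langle\nabla_x\cL(0,\alpha,\lambda),d\rangle=0,\qquad\partial^2\cL(0,\alpha,\lambda)(d)=\{-2(\alpha_1+\alpha_2)d\}.$$
Thus (W) fails at an isolated local solution of order $2$.
\end{example}

\begin{remark}
The scalar proof in \cite{HJT} replaces a feasible point $\bar x+t_kd_k$ by $\bar x+t_kd$ at a cost of $o(t_k^2)$. This uses that the gradient of the Lagrangian vanishes at $\bar x$. In the proof of \cite[Theorem 10(i)]{HJT}, that gradient is only known to be orthogonal to $d$. The scalar theorems and part (iii) of that theorem are not affected.
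\end{remark}

We now prepare the positive results. For each $J$, choose $B_J\subset J^c$ such that the vectors $\nabla g_i(0)$, $i\in B_J$, form a basis of $V_J^\perp$. Let $\Pi_J$ be the orthogonal projection onto $V_J$. By the implicit function theorem, the set $\{x:g_i(x)=0,\ i\in B_J\}$ is parametrized near $0$ by a mapping $p_J$ on $V_J$ with
$$\Pi_Jp_J(v)=v,\qquad p_J(v)=v+O(\|v\|^2).$$
Put $h_J:=g_{J^c}\circ p_J$. Both $p_J$ and $h_J$ belong to each of our classes that contains $g$. Near the origin,
\begin{equation}\label{Chart}
\dist(g(p_J(v)),\cS)\le\|h_J(v)\|,\qquad x\in\Omega_J\ \Rightarrow\ x=p_J(\Pi_Jx)\ \text{ and }\ h_J(\Pi_Jx)=0.
\end{equation}

\begin{definition}
A vector $d\ne0$ is \emph{accessible} if there are $J$ with $d\in V_J$ and a sequence $t_\nu\downarrow0$ such that
\begin{equation}\label{Access}
\dist\big(p_J(t_\nu d+t_\nu^2w),\Omega\big)=o(t_\nu^2)\quad\text{for every }w\in V_J\cap d^\perp.
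\end{equation}
\end{definition}

If $h_J$ vanishes near $0$, then every nonzero $d\in V_J$ is accessible. This is the case when $J$ is regular. The next lemma is the usual duality argument of second-order theory, carried out along one sequence.

\begin{lemma}\label{Dual}
Suppose that \eqref{Eff} holds and that $d$ is critical and accessible. Then there are $(\alpha,\lambda)\in\Lambda^M(\bar x)$ with $\sum_l\alpha_l=1$ and $z\in\partial^2\cL(\bar x,\alpha,\lambda)(d)$ such that $\langle z,d\rangle\ge2\beta\|d\|^2$.
\end{lemma}

\begin{proof}
Let $Q_0:=\{l:\langle\nabla f_l(0),d\rangle=0\}$. The quotients $[f_l(p_J(t_\nu d))-f_l(0)]/t_\nu^2$ tend to $-\infty$ for $l\notin Q_0$. They are bounded for $l\in Q_0$, so we may assume that they converge to numbers $c_l$.

Fix $w\in V_J\cap d^\perp$. By \eqref{Access}, there are feasible points $x_\nu=p_J(t_\nu d)+t_\nu^2w+o(t_\nu^2)$. Inserting them in \eqref{Eff} and dividing by $t_\nu^2$, we find that $Q_0\ne\emptyset$ and
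$$\max_{l\in Q_0}\,[c_l+\langle\nabla f_l(0),w\rangle]\ge\beta\|d\|^2.$$
Since $w$ is arbitrary, linear programming duality gives a probability vector $\alpha$ supported on $Q_0$ such that $\sum_l\alpha_lc_l\ge\beta\|d\|^2$ and $\sum_l\alpha_l\nabla f_l(0)$ is orthogonal to $V_J\cap d^\perp$. The latter vector is also orthogonal to $d$, hence to $V_J$. So there is $\lambda$ supported on $B_J$ with $(\alpha,\lambda)\in\Lambda^M(0)$.

Put $\varphi:=\cL(\cdot,\alpha,\lambda)$. Since $\langle\lambda,g\circ p_J\rangle=0$, we have $[\varphi(p_J(t_\nu d))-\varphi(0)]/t_\nu^2\to\sum_l\alpha_lc_l$. The segment from $t_\nu d$ to $p_J(t_\nu d)$ has length $O(t_\nu^2)$, and $\nabla\varphi=O(t_\nu)$ on it. Therefore $[\varphi(t_\nu d)-\varphi(0)]/t_\nu^2$ has the same limit, and Lemma \ref{Taylor} applies.
\end{proof}

\begin{lemma}\label{Flat}
Suppose that the ACQ holds and that $V$ is maximal. Then there is $J$ with $V_J=V$ such that the Taylor polynomial of $h_J$ of order $j$ at $0$ is zero whenever $g\in C^j$.
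\end{lemma}

\begin{proof}
The finitely many closed cones $T_{\Omega_J}(0)$ cover $V$. Hence one of them contains a nonempty relatively open subset of $V$. Since $T_{\Omega_J}(0)\subset V_J$, maximality gives $V_J=V$.

Suppose that the Taylor polynomial is nonzero, and let $P$ be its nonzero homogeneous part of lowest degree $i$. If $t_\nu d_\nu\in\Omega_J$ with $t_\nu\downarrow0$ and $d_\nu\to d$, then \eqref{Chart} gives $0=t_\nu^{-i}h_J(t_\nu\Pi_Jd_\nu)\to P(d)$. Thus $P$ vanishes on an open subset of $V$, a contradiction.
\end{proof}

For $g\in C^{1,1}$, this lemma only gives $h_J(v)=O(\|v\|^2)$, which does not imply \eqref{Access} even under metric subregularity. The following lemma is the main step. It carries the information from the origin to all nearby points.

Fix a maximal subspace $V\ne\{0\}$ and put $\mathcal P:=\{J:V_J=V\}$. Balls are now taken in $V$. Given $r_0>0$ and $r\le r_0$, let $E_j(r)$ be the supremum, over $J\in\mathcal P$ and $v\in B(0,r_0)$, of the uniform distance on $B(v,2r)$ between $h_J$ and its Taylor polynomial of order $j$ at $v$. Write $\phi_\kappa(t):=\kappa^{-1}\phi(t/\kappa)$.

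\begin{lemma}[Propagation across branches]\label{Prop}
Suppose that the ACQ and \eqref{EB} hold. For every sufficiently small $r_0>0$, there are $R_0,C_0\ge2$ with the following property. If $j\in\N$, $g\in C^j$, and
\begin{equation}\label{Scale}
R\ge R_0j,\qquad0<R\delta\le r_0,\qquad2C_0^jE_j(R\delta)<\phi_\kappa(\delta),
\end{equation}
then for each $v\in B(0,r_0)$ there is $J\in\mathcal P$ such that $\dist(p_J(v'),\Omega)<\delta$ for all $v'\in B(v,R\delta)$.
\end{lemma}

\begin{proof}
Identify $V$ with $\R^D$ by an orthonormal basis, and let $\Pi$ be the projection onto $V$. If $J\in\mathcal P$ and $I\notin\mathcal P$, then $V\not\subset V_I$. So there is $i\notin I$ for which $\psi_{J,I}:=g_i\circ p_J$ has a nonzero gradient at $0$. Take $r_0$ so small that one partial derivative of each $\psi_{J,I}$ has modulus at least $c_1>0$ on $B(0,3r_0)$. We also require that \eqref{EB}, \eqref{Chart} and the decomposition into branches apply to all points used below. Let $\ell$ be a local Lipschitz constant of $g$.

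Put $r:=R\delta$. Call $v\in B(0,r_0)$ \emph{good} if $\|h_J\|<\phi_\kappa(\delta)$ on $B(v,r)$ for some $J\in\mathcal P$. By \eqref{EB} and \eqref{Chart}, the conclusion holds at every good point. The origin is good by Lemma \ref{Flat} and \eqref{Scale}. It remains to show that if $v$ is good, then so is every point of $B(v,r)\cap B(0,r_0)$.

Let $v$ be good, with index set $J$. For each $y\in3\mathbb Z^D\cap B(0,R)$, choose $x_y\in\Omega$ with
$$\|x_y-p_J(v+\delta y)\|<\delta.$$
There are at least $c_2R^D$ such $y$, where $c_2>0$ depends only on $D$.

If $x_y\in\Omega_I$ with $I\notin\mathcal P$, then $|\psi_{J,I}(v+\delta y)|\le\ell\delta$. On a line in the coordinate direction selected for $\psi_{J,I}$, two lattice points with this property are at distance at most $2\ell/c_1$. Hence only $O(R^{D-1})$ of the points $x_y$ lie on branches outside $\mathcal P$. If $R_0$ is large, some $I\in\mathcal P$ therefore satisfies $x_y\in\Omega_I$ for at least $\tau R^D$ values of $y$, where $\tau:=c_2/(2|\cJ(\bar x)|)$.

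For these $y$, write $\Pi x_y=v+\delta y'$. Then $\|y'-y\|<1$, so the points $y'$ form a set $Y$ as in Lemma \ref{Remez}. Take $C_0$ from that lemma, and increase $R_0$ if necessary. By \eqref{Chart}, $h_I$ vanishes on $v+\delta Y$. Its Taylor polynomial at $v$ is thus bounded by $E_j(r)$ on $v+\delta Y$, and hence by $C_0^jE_j(r)$ on $B(v,2r)$. Consequently,
$$\|h_I\|\le(C_0^j+1)E_j(r)<\phi_\kappa(\delta)\quad\text{on }B(v,2r).$$
Every point of $B(v,r)\cap B(0,r_0)$ is therefore good, with index set $I$.
\end{proof}

\begin{theorem}[Necessary optimality conditions]\label{Positive}
Let $\bar x\in\Omega$ satisfy the ACQ and one of the following assumptions:
\begin{enumerate}
\item[\rm(a)] $\nabla g(\bar x)$ is nondegenerate;
\item[\rm(b)] $g\in C^{k,\omega}$, and the $\phi$-error bound holds with $\limsup_{t\downarrow0}\phi(t)/(t^k\omega(t))=\infty$;
\item[\rm(c)] $g\in G^\mu$, and the $\phi$-error bound holds with $\phi(t)=\exp(-t^{-b})$ and $0<b<\max\{\frac1\mu,\frac1{2\mu-2}\}$;
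\item[\rm(d)] $g$ belongs to a quasianalytic class $\mathcal C_M$.
\end{enumerate}
If \eqref{Eff} holds, then the conclusion of Lemma \ref{Dual} holds for every critical $d$. In particular, the BSOC holds if $\bar x$ is a local weakly efficient solution. It holds with $\langle z,d\rangle>0$ if $\bar x$ is an isolated local solution of order $2$.
\end{theorem}

\begin{proof}
Let $d\in L(\bar x)\setminus\{0\}$, and let $V$ be a maximal subspace containing $d$. We prove that $d$ is accessible.

(a) If $V=V_J$ for a regular $J$, we are done. Otherwise $V=\R d$. By the ACQ, $d\in T_{\Omega_J}(0)$ for some $J$, and then $V_J=V$. By \eqref{Chart}, $p_J(t_\nu d)\in\Omega$ along a sequence $t_\nu\downarrow0$. This is \eqref{Access}, since $V\cap d^\perp=\{0\}$.

\smallskip
For (b) and (c), we make an observation. Suppose that triples $(j_\nu,R_\nu,\delta_\nu)$ satisfy \eqref{Scale}, with $R_\nu\to\infty$ and $R_\nu\delta_\nu\to0$. Define $t_\nu>0$ by $t_\nu^2=\sqrt{R_\nu}\,\delta_\nu$, and apply Lemma \ref{Prop} at $v=t_\nu d$. Along a subsequence, the resulting $J$ is constant. For fixed $w\in V$, we eventually have $t_\nu^2\|w\|\le R_\nu\delta_\nu$. Hence the distance in \eqref{Access} is less than $\delta_\nu=o(t_\nu^2)$, and $d$ is accessible.

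\smallskip
(b) Put $\sigma(t):=t^k\omega(t)$. By concavity, $\sigma(Rt)\le R^{k+1}\sigma(t)$ for $R\ge1$. So there are $\delta_\nu\downarrow0$ with $\phi_\kappa(\delta_\nu)/\sigma(\delta_\nu)\to\infty$. Taylor's theorem gives $E_k(R\delta)\le CR^{k+1}\sigma(\delta)$. Thus the observation applies with $j_\nu=k$, provided that $R_\nu\to\infty$ slowly enough.

\smallskip
(c) Suppose first that $b<1/\mu$. For $j\in\N$, take $R:=R_0j$. The Gevrey bounds give constants $K$ and $K'$ such that
$$E_j(R\delta)\le C(j+1)!^{\mu-1}(KR\delta)^{j+1}\le C(K'j^\mu\delta)^{j+1}.$$
With $\delta:=(eC_0K'j^\mu)^{-1}$, we obtain $2C_0^jE_j(R\delta)\le Ce^{-j}$, whereas $\phi_\kappa(\delta)\ge c\exp(-Cj^{\mu b})$. Since $\mu b<1$ and $R\delta=O(j^{1-\mu})$, the observation applies as $j\to\infty$.

Suppose next that $b<1/(2\mu-2)$, and take $J$ from Lemma \ref{Flat}. Then $\|h_J(v)\|\le C(Kj^{\mu-1}\|v\|)^j$ for all $j$. Choosing $j=\lfloor(eK\|v\|)^{-1/(\mu-1)}\rfloor$ gives $\|h_J(v)\|\le C\exp(-c\|v\|^{-1/(\mu-1)})$. By \eqref{EB} and \eqref{Chart},
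$$\dist(p_J(v),\Omega)\le C\|v\|^{1/(b(\mu-1))}=o(\|v\|^2),$$
which implies \eqref{Access}.

\smallskip
(d) The mapping $h_J$ from Lemma \ref{Flat} belongs to $\mathcal C_M$ and is flat at $0$. So it vanishes near $0$.
\end{proof}

\begin{remark}
If $\|g(\bar x)\|_0=s$, there is only one branch. Under the ACQ and (b), Lemma \ref{Prop} then gives $p_J(v)\in\Omega$ for all small $v$. So $\Omega$ is locally a manifold, and the error bound improves to a Lipschitzian one. The next example shows that there is no such improvement when $\|g(\bar x)\|_0<s$.
\end{remark}

\begin{example}\label{Ex2}
Let $n=m=3$, $s=1$, and $g(x)=(x_2,\,x_2-x_1^2,\,x_2^N)$ with an integer $N\ge2$. Then $\Omega=L(0)=\{x_2=0\}$, so the ACQ holds. The Jacobian is degenerate, and Theorem \ref{Positive}(d) applies. At $x(t)=(t,t^2,0)$, however,
$$\dist(x(t),\Omega)=t^2,\qquad\dist(g(x(t)),\cS)=t^{2N}$$
for small $t$. Thus metric subregularity fails, even in the direction $(1,0,0)$. The same curve satisfies the constraint up to $o(t^2)$ without being within $o(t^2)$ of $\Omega$. Hence the second-order Abadie inclusion also fails.
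\end{example}

\begin{remark}
It is essential that the branches are defined by equations. The polynomial inequality $x_1^4-x_2^2\le0$ defines the feasible set of Example \ref{Ex1} and satisfies the Abadie condition at the origin. Its Hessian there annihilates $(1,0)$. So Theorem \ref{Positive}(d) has no analogue for inequality constraints.
\end{remark}

\section{Sharpness of the assumptions}\label{Sec4}

Fix $A\in\R^{m\times n}$ and $s<m$. We consider mappings with $g(0)=0$ and $\nabla g(0)=A$. Then $V_J=\ker A_{J^c}$ and $L(0)$ depend only on $A$ and $s$, and $L^s(0)=\ker A$. Requiring $g(0)=0$ loses no generality: the construction allows $s=0$, and one may append nonzero constant components while raising $s$ by their number.

Let $d\in L(0)$ be a unit vector such that
\begin{equation}\label{H}
\text{every $J$ with $d\in V_J$ is singular and satisfies $\dim V_J\ge2$}.
\end{equation}
Such a vector exists if $A$ is degenerate. Indeed, let $V$ be a maximal subspace that witnesses degeneracy, and choose $d\in V$ outside the finitely many proper subspaces $V\cap V_J$ with $V_J\ne V$.

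Put $\xi(x):=\langle d,x\rangle$. By \eqref{H}, no $V_J$ equals $\R d$. Hence there is a linear form $\eta$ with $\eta(d)=0$ that does not vanish identically on any $V_J\ne\{0\}$. Define
$$\Delta_1(x):=\big(\xi(x)^2-|\eta(x)|\big)_+,\qquad\Delta_2(x):=\|x\|^2\left|\cos\frac{\pi\eta(x)}{2\|x\|^2}\right|,\quad\Delta_2(0):=0.$$
Both functions are Lipschitz near $0$ and bounded by $\|x\|^2$. Both zero sets lie in $\{|\eta|\ge\xi^2\}$. The first is the complement of a horn. The second is a union of spheres through the origin.

\begin{lemma}\label{Zero}
Let $\Delta\in\{\Delta_1,\Delta_2\}$ and $Z:=\Delta^{-1}(0)$. Then $\dist(x,V_J\cap Z)\le C\Delta(x)$ for every $J$ and all $x\in V_J$ near $0$.
\end{lemma}

\begin{proof}
We may assume that $x\ne0$. Fix $v\in V_J$ with $\eta(v)=1$.

For $\Delta_1$, let $y:=x\pm2\Delta_1(x)v$, with the sign chosen so that $|\eta(y)|=|\eta(x)|+2\Delta_1(x)$. For small $x$ we have $\xi(y)^2\le\xi(x)^2+\Delta_1(x)$. Hence $y\in V_J\cap Z$.

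For $\Delta_2$, write $x^*:=x/\|x\|^2$, and choose $\tau\in[-1,1]$ so that $\eta(x^*)+\tau$ is an odd integer. Then $\Delta_2(x)=\|x\|^2|\sin(\pi\tau/2)|\ge\|x\|^2|\tau|$. The point $y:=(x^*+\tau v)^*$ lies in $V_J\cap Z$, and $\|y\|\le2\|x\|$ for small $x$. Therefore $\|x-y\|=\|x\|\,\|y\|\,\|\tau v\|\le2\|v\|\Delta_2(x)$.
\end{proof}

Choose $a\in\R^m$ such that $a_{J^c}$ lies outside the range of $A_{J^c}$ for every singular $J$. This excludes only finitely many proper subspaces. For a scalar function $\Theta$, put
\begin{equation}\label{Defg}
g(x):=Ax+\Theta(x)a.
\end{equation}
For singular $J$, the choice of $a$ gives
\begin{equation}\label{Sing}
\Omega_J=V_J\cap\Theta^{-1}(0),\qquad\dist(x,V_J)+|\Theta(x)|\le C\|g_{J^c}(x)\|.
\end{equation}

\begin{proposition}\label{Negative}
Let $\Delta\in\{\Delta_1,\Delta_2\}$, and let $\Theta\in C^{1,1}$ have the same zeros as $\Delta$ near $0$. Suppose that $\nabla\Theta(0)=0$ and that $\langle d,\nabla\Theta\rangle$ is strictly differentiable at $0$ with zero gradient. Define $g$ by \eqref{Defg}, and let
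$$f_{1,2}(x):=\pm2\eta(x)-\xi(x)^2+K\big(\|x\|^2-\xi(x)^2\big)$$
with $K$ sufficiently large. Then:
\begin{enumerate}
\item[\rm(i)] the ACQ holds at $0$, and $0$ is an isolated local solution of order $2$;
\item[\rm(ii)] $d$ is critical and $\partial^2\cL(0,\alpha,\lambda)(d)=\{-2(\alpha_1+\alpha_2)d\}$ for all $(\alpha,\lambda)$, so the BSOC fails;
\item[\rm(iii)] if $\phi(t)=O(t)$ and $|\Theta|\ge\phi(\Delta/2)$ near $0$, then the $\phi$-error bound holds.
\end{enumerate}
\end{proposition}

\begin{proof}
(i) We have $T_{\Omega_J}(0)=V_J$ for every $J$. For regular $J$, this follows from the implicit function theorem. For singular $J$, it follows from \eqref{Sing} and Lemma \ref{Zero}, because $\Delta(x)\le\|x\|^2$. Thus the ACQ holds.

On a singular branch, $|\eta|\ge\xi^2$, so $\max\{f_1,f_2\}\ge\|x\|^2$ when $K\ge1$. On a regular branch, $d\notin V_J$ by \eqref{H}. Hence $\|x\|^2-\xi^2\ge\varepsilon\|x\|^2$ on this branch near $0$, for some $\varepsilon>0$. The same growth estimate follows when $K\ge2/\varepsilon$.

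(ii) We have $\langle\nabla f_l(0),d\rangle=0$ and $\nabla^2f_l\,d=-2d$. By the assumption on $\Theta$, the function $\langle d,\nabla_x\cL(\cdot,\alpha,\lambda)\rangle$ is strictly differentiable at $0$ with gradient $-2(\alpha_1+\alpha_2)d$.

(iii) For $x$ near $0$, choose $J$ with $\dist(g(x),\cS)=\|g_{J^c}(x)\|$. If $J$ is regular, Lyusternik's theorem gives $\dist(x,\Omega)\le C\|g_{J^c}(x)\|$, which is enough since $\phi(t)=O(t)$. If $J$ is singular, project $x$ onto $V_J$ and use Lemma \ref{Zero} and the Lipschitz continuity of $\Delta$. For a constant $C_1$, this gives
$$\dist(x,\Omega)\le C_1\max\{\dist(x,V_J),\Delta(x)/2\}.$$
Hence $\phi(\dist(x,\Omega)/C_1)\le C\dist(x,V_J)+|\Theta(x)|$, and \eqref{Sing} completes the proof.
\end{proof}

Let $\mathcal G$ be a family of $C^{1,1}$ mappings. We say that \emph{the ACQ suffices in $\mathcal G$ at $A$} if the BSOC holds at $0$ for every problem \eqref{SMP} in which $g\in\mathcal G$, $g(0)=0$, $\nabla g(0)=A$, and $0$ is a local weakly efficient solution satisfying the ACQ.

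\begin{theorem}[Exact thresholds]\label{Main}
If $A$ is nondegenerate, then the ACQ suffices in $C^{1,1}$ at $A$. If $A$ is degenerate, then the ACQ suffices at $A$:
\begin{enumerate}
\item[\rm(i)] in the family of $C^{k,\omega}$ mappings with the $\phi$-error bound, if and only if
$$\limsup_{t\downarrow0}\frac{\phi(t)}{t^k\omega(t)}=\infty;$$
\item[\rm(ii)] in the family of $C^\infty$ mappings with the $\phi$-error bound, if and only if $\limsup_{t\downarrow0}\phi(t)/t^N=\infty$ for some $N\in\N$;
\item[\rm(iii)] in the family of $G^\mu$ mappings with the error bound of gauge $\exp(-t^{-b})$, $b>0$, if and only if
$$b<\max\Big\{\frac1\mu,\frac1{2\mu-2}\Big\};$$
\item[\rm(iv)] in $\mathcal C_M$, if and only if $\mathcal C_M$ is quasianalytic.
\end{enumerate}
In each negative case, the BSOC fails for two quadratic objectives at an isolated local solution of order $2$.
\end{theorem}

\begin{proof}
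The positive assertions follow from Theorem \ref{Positive}; for (ii), use (b) with $k=N$ and $\omega(t)=t$. For the negative assertions, we construct functions $\Theta$ to which Proposition \ref{Negative} applies.

\smallskip
(i) Suppose that $\phi(t)=O(t^k\omega(t))$. In particular, $\phi(t)=O(t^2)$. Choose a smooth probability density $\rho$ supported in $[1,2]$, and put
$$G(t):=\int\phi(t\tau)\rho(\tau)\,d\tau=\frac1t\int\phi(\tau)\rho(\tau/t)\,d\tau\qquad(t>0).$$
Then $G$ is smooth, $G\ge\phi$, and $|G^{(i)}(t)|\le C_it^{-i}\phi(2t)$ for all $i$.

Regard $(\xi,\eta)$ as coordinates in the strip $|\xi|<1$ of $\R^2$. On $H:=\{|\eta|<\xi^2\}$, let $u:=\xi^2-\eta^2/\xi^2$. Define $\theta:=G(u)$ on $H$ and $\theta:=0$ elsewhere. On $H$ we have $\Delta_1\le u\le\min\{2\Delta_1,\xi^2\}$ and
\begin{equation}\label{Du}
|\partial_\xi^i\partial_\eta^{i'}u|\le C_{i,i'}|\xi|^{2-i-2i'}.
\end{equation}
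So the derivatives of $u$ of order $j\ge1$ are $O(u^{1-j})$. The chain rule gives
\begin{equation}\label{Dtheta}
\|\nabla^j\theta\|\le Cu^{-j}\phi(2u)\le C\Delta_1^{k-j}\omega(\Delta_1)\quad\text{on }H,\qquad0\le j\le k+1.
\end{equation}
The function $\Delta_1$ is $3$-Lipschitz in the strip and vanishes outside $H$. Hence \eqref{Dtheta} shows, by induction on the order, that $\theta\in C^k$ and that its derivatives up to order $k$ vanish outside $H$.

To check the modulus of continuity, take two points at distance $r$. If $\Delta_1\le6r$ at both, then $\nabla^k\theta=O(\omega(r))$ at both. Otherwise $\Delta_1\ge3r$ on the segment between them. On that segment $\|\nabla^{k+1}\theta\|\le C\omega(r)/r$, because $\omega(t)/t$ is nonincreasing. In either case, the values of $\nabla^k\theta$ differ by $O(\omega(r))$. Thus $\theta\in C^{k,\omega}$.

Since $\phi(t)=O(t^2)$, we have $G'(u)=O(\xi^2)$ and $G''(u)=O(1)$. By \eqref{Du},
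$$\nabla\theta_\xi=G''(u)u_\xi\nabla u+G'(u)\nabla u_\xi=O(|\xi|)\quad\text{on }H.$$
The Lipschitz function $\theta_\xi$ therefore has gradient $O(|\xi|)$ almost everywhere. So it is strictly differentiable at $0$ with zero gradient.

Now set $\Theta(x):=\theta(\xi(x),\eta(x))$. Then $\langle d,\nabla\Theta(x)\rangle=\theta_\xi(\xi(x),\eta(x))$ and $\Theta\ge\phi(\Delta_1)$. All assumptions of Proposition \ref{Negative} hold with $\Delta=\Delta_1$.

\smallskip
(ii) If $\phi(t)=O(t^N)$ for every $N$, then the same function $\Theta$ belongs to $C^k$ for every $k$.

\smallskip
(iii) Suppose that $b\ge1/\mu$ and $b\ge1/(2\mu-2)$. Define
$$\Theta(x):=\exp(-\|x\|^{-2b})\cos\frac{\pi\eta(x)}{2\|x\|^2},\qquad\Theta(0):=0.$$
This function has the same zeros as $\Delta_2$. At the other points near $0$, the inequalities $\Delta_2\le\|x\|^2\le1$ give
$$|\Theta|\ge\Delta_2\exp(-\Delta_2^{-b})\ge\exp\big(-(\Delta_2/2)^{-b}\big).$$
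It remains to show that $\Theta$ is flat at $0$ and belongs to $G^\mu$.

Put $p:=\max\{1,2-2b\}$. Let $0<r:=\|x\|\le1$, and let $\zeta\in\mathbb C^n$ satisfy $\|\zeta-x\|\le\varepsilon r^p$, where $\varepsilon>0$ is a small constant. For $Q(\zeta):=\sum_i\zeta_i^2$, we have $|Q(\zeta)/r^2-1|\le3\varepsilon r^{p-1}$. Consequently,
$$\operatorname{Re}Q(\zeta)^{-b}\ge\tfrac34r^{-2b},\qquad\Big|\operatorname{Im}\frac{\eta(\zeta)}{Q(\zeta)}\Big|\le C\varepsilon r^{p-2}\le C\varepsilon r^{-2b}.$$
For small $\varepsilon$, the holomorphic extension of $\Theta$ to this ball is thus bounded by $\exp(-r^{-2b}/2)$. Cauchy's estimates give, for $|\gamma|=j$,
$$|\partial^\gamma\Theta(x)|\le j!\,(\sqrt n/\varepsilon)^j\,r^{-pj}\exp(-r^{-2b}/2).$$
The right-hand side tends to zero with $r$, so $\Theta$ is smooth and flat at $0$.

Let $T:=r^{-2b}$ and $\chi:=p/(2b)$. Raising $T^j\le j!(2\chi)^je^{T/(2\chi)}$ to the power $\chi$ gives $r^{-pj}e^{-T/2}\le(2\chi)^{\chi j}j!^\chi$. Hence $\Theta\in G^{1+\chi}$. Finally,
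$$1+\chi=\max\Big\{1+\frac1{2b},\frac1b\Big\}\le\mu.$$

\smallskip
(iv) Apply Lemma \ref{Bump} to the zero set of $\Delta_1$.
\end{proof}

\begin{remark}
Every $C^2$ mapping belongs locally to some $C^{2,\omega}$. At a degenerate Jacobian, the ACQ and a square-root error bound therefore suffice for $C^2$ constraints, and do not suffice for $C^{1,1}$ constraints. For the latter, every H\"older exponent greater than $1/2$ suffices.
\end{remark}

The same thresholds govern the weaker property (W).

\begin{corollary}\label{Cor}
{\rm(i)} Suppose that the gradients $\nabla g_i(\bar x)$ with $g_i(\bar x)=0$ have rank at least $m-s$. If $\bar x$ is a local weakly efficient solution, then {\rm(W)} holds with no constraint qualification. If $\bar x$ is an isolated local solution of order $2$, its strict version holds for $d\ne0$.

{\rm(ii)} If $\rank A<m-s$ and $\dim\ker A\ge2$, then equivalences {\rm(i)--(iv)} of Theorem \ref{Main} remain true with {\rm(W)} in place of the BSOC.
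\end{corollary}

\begin{proof}
Property (W) is trivial for $d=0$. If $\langle\nabla f_l(\bar x),d\rangle>0$ for some $l$, it holds with $\lambda=0$ and $\alpha$ the $l$-th unit vector. Thus only critical directions matter, and the BSOC implies (W).

In (i), some $J$ is regular. Every nonzero $d\in L^s(\bar x)\subset V_J$ is then accessible, and Lemma \ref{Dual} applies.

In (ii), every $J$ is singular and $\dim V_J\ge2$. Hence we may use a unit vector $d\in\ker A=L^s(0)$ in \eqref{H}. The resulting examples satisfy $\langle\nabla_x\cL(0,\alpha,\lambda),d\rangle=0$ for all $(\alpha,\lambda)$. By Proposition \ref{Negative}(ii), they violate (W).
\end{proof}

One might instead keep the ACQ and weaken the conclusion. Our last result rules this out when the rank is less than $m-s$ and no objective gradient is orthogonal to $\ker A$. In that case, the objectives and the whole Taylor series of $g$ impose nothing beyond the first-order condition.

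\begin{proposition}\label{NoCond}
Let $\rank A<m-s$. Let $f_1,\ldots,f_q\in C^{1,1}$ satisfy $\max_l\langle\nabla f_l(0),v\rangle\ge0$ for all $v\in L(0)$, and suppose that no $\nabla f_l(0)$ is orthogonal to $\ker A$. Then there is $g\in C^\infty$ such that $g(x)-Ax$ is flat at $0$, the ACQ holds at $0$, and $0$ is an isolated local solution of order $2$.
\end{proposition}

\begin{proof}
Let $Z:=\{x:\max_l[f_l(x)-f_l(0)]\ge\|x\|^2\}$. Take $\Theta$ from Lemma \ref{Bump}, say in $G^2$, and define $g$ by \eqref{Defg}. Every $J$ is singular, so $\Omega=L(0)\cap Z$ by \eqref{Sing}. This gives the quadratic growth.

Since $V_J\supset\ker A$, the vectors $v\in V_J$ with $\langle\nabla f_l(0),v\rangle\ne0$ for all $l$ are dense in $V_J$. For such $v$, the largest of these numbers is positive, so $tv\in\Omega$ for small $t>0$. As $T_\Omega(0)$ is closed, it contains every $V_J$.
\end{proof}

\section{Conclusions}\label{Sec5}

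The second-order theory of \cite{HJT} under the ACQ extends from one objective to several, for all $C^{1,1}$ data, exactly at the nondegenerate constraint Jacobians. At the other Jacobians, a flat perturbation of the constraints can remove a thin region in which all objectives decrease, without changing the tangent cone. Theorem \ref{Main} identifies the smoothness and error bound assumptions that prevent this in each of the four families considered.

The Gevrey threshold has two sources. For $\mu<2$, it is set by the flatness of a reduced constraint at the reference point. For $\mu>2$, it is set by the size of a function that vanishes on a fine net. We have not determined the exact criterion for an arbitrary gauge in a non-quasianalytic Denjoy--Carleman class. Another open question is whether the propagation argument has a counterpart for disjunctive constraints whose pieces are not subspaces.

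\end{document}
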